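\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{0,1\}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\error}{\mathrm{error}}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\alg}[1]{\mathsf{#1}}
\newcommand{\CK}{\mathsf{CrossKey}}
\newcommand{\Com}{\mathsf{Com}}
\newcommand{\com}{\mathsf{com}}
\newcommand{\pp}{\mathsf{pp}}
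\newcommand{\st}{\mathsf{st}}
\newcommand{\sk}{\mathsf{sk}}
\newcommand{\tk}{\mathsf{tk}}
\newcommand{\mpk}{\mathsf{mpk}}
\newcommand{\msk}{\mathsf{msk}}
\newcommand{\crs}{\mathsf{crs}}

\title{Attribute-Based Encryption and the\\ Optimal Hardness of Private Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bun and Zhandry (TCC 2016) used order-revealing encryption to construct an efficiently PAC learnable class with no efficient $(\eps,\delta)$-differentially private learner. For $k$-bit examples, their theorem covers $\eps=O(\log k)$. We determine how far such a separation can extend. Assuming the hardness of learning with errors, we give for every constant $\eta>0$ a class that is efficiently learnable with two mistakes, and inefficiently privately learnable from $O(k^\eta)$ examples, but that has no efficient private learner with $n$ examples even for $\eps=(k-k^\eta)\ln2$ and $\delta=o(1/n)$. Both parameters are essentially optimal: they match what randomized response and subsampling achieve.

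The proof is a reconstruction attack. By querying the hypothesis of any accurate efficient learner, an attacker who has not seen the sample recovers all but $k^\eta$ bits of a training example. For negligible $\delta$, the separation also holds against quantum learners whose hypotheses are quantum states.
\end{abstract}

\section{Introduction}

Differential privacy \cite{DMNS06} limits how much the output of a learning algorithm may depend on one person's data. Kasiviswanathan et al.\ \cite{KLNRS11} showed that every finite concept class $\cC$ can be learned under this constraint from $O(\log|\cC|)$ examples. Their algorithm is slow, and they asked whether privacy can turn a computationally easy learning problem into a hard one. Bun and Zhandry \cite{BZ16} showed that it can, under a cryptographic assumption.

Their result leaves open whether efficiency can be recovered by asking for less privacy. One might accept a large privacy parameter, or ask only that training examples cannot be reconstructed from the hypothesis. We show that neither concession suffices in general. There is an easy learning problem for which a slow learner can be differentially private, while every accurate polynomial-time learner gives away almost an entire example.

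\subsection{Differential Privacy and Private Learning}

A PAC learner receives $n$ examples, drawn from an unknown distribution $\cD$ on $\bits^k$ and labeled by an unknown concept $f\in\cC$. It outputs a hypothesis $h$, whose \emph{advantage} is
\[\adv(h)=\big|1-2\Pr_{x\sim\cD}[h(x)\neq f(x)]\big|.\]
The learner is $(\eps,\delta)$-differentially private if changing one example increases the probability of any event by at most a factor $e^\eps$ and an additive term $\delta$.

Any efficient learner with $n_0$ examples can be given a token amount of privacy in two ways. Replacing each example by a random string with small probability gives $\eps=k\ln2+O(\log n_0)$ and $\delta=0$. Running the learner on a random subset of a larger sample gives $\eps=0$ and $\delta=n_0/n$. Both methods allow the hypothesis to contain training examples in the clear.

The known lower bounds are exponentially far from the first of these guarantees. Assuming strongly correct order-revealing encryption (ORE), Bun and Zhandry \cite{BZ16} trace a hypothesis back to a member of the sample. Their tracer knows the sample and accuses falsely with inverse-polynomial probability, so it rules out $\eps=O(\log k)$. Bun, Cohen, and Desai \cite{BCD24} extended the separation to a class with an efficient mistake-bounded online learner, under assumptions comparable to indistinguishability obfuscation. Their argument also needs $e^\eps$ to be polynomially bounded.

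Our main theorem closes this gap, under the learning with errors (LWE) assumption.

\begin{theorem}[Informal]\label{thm:main}
Assume LWE and fix $\eta\in(0,1)$. There is an efficiently computable class $\CK$ of at most $2^{k^\eta}$ concepts over $\bits^k$, and a way to sample a target concept and a distribution, such that:
\begin{enumerate}
\item $\CK$ is efficiently PAC learnable. It even has a polynomial-time online learner that makes at most two mistakes.
\item Each example contains a uniformly random \emph{record} of at least $k-k^\eta$ bits. For every efficient learner and every inverse-polynomial $\xi$, an efficient attacker with oracle access to $h$ recovers the record of a training example with probability at least $\E[\adv(h)]-\xi-\negl(k)$. The attacker knows a description of the distribution, but does not see the sample.
\item Every efficient $(\eps,\delta)$-differentially private learner with $n$ examples and $\eps\le(k-k^\eta)\ln2$ satisfies
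\[\E[\adv(h)]\le n\delta+\negl(k).\]
\end{enumerate}
\end{theorem}

The three parts are proved as Theorem~\ref{thm:learn}, Theorem~\ref{thm:reconstruct} and Theorem~\ref{thm:private}. The learner may be improper and may use any polynomial number of examples. The obstacle is purely computational, since the algorithm of \cite{KLNRS11} learns $\CK$ with $(1,0)$-differential privacy from $O(k^\eta)$ examples.

The bound on $\eps$ is optimal up to the lower-order term, and the bound $n\delta$ is attained. The threshold $\delta=\Theta(n_0/n)$ given by subsampling is also optimal for larger $n_0$ (Section~\ref{sec:opt}). Because $\eps$ is linear in $k$, the theorem applies to per-attribute privacy \cite{GKMS23} as well. By group privacy, no efficient learner for $\CK$ is $(\eps_0,0)$-private with respect to changing a \emph{single bit} of one example, for any constant $\eps_0<\ln 2$. Section~\ref{sec:quantum} treats quantum learners.

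Two points qualify the comparison with \cite{BZ16}. LWE is a standard assumption, but we know of no implication in either direction between it and ORE. Also, for weak learners with advantage $\gamma=o(1)$, our bound applies to $\delta=o(\gamma/n)$, whereas theirs applies to $\delta=o(1/n)$. These ranges agree for constant $\gamma$, and both contain every negligible $\delta$ when $\gamma$ is inverse-polynomial.

\subsection{Our Techniques}

In attribute-based encryption (ABE), each ciphertext has a public attribute and each key has a policy. A key opens the ciphertexts whose attributes its policy accepts. An example of $\CK$ contains a random identifier, a long record, an ABE key, and an ABE encryption of its own label. The key is designed to open the ciphertexts of other examples, but not its own. A non-private learner therefore keeps one example and uses its key. As in \cite{BZ16}, zero-knowledge proofs let it recognize malformed examples.

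Each policy has one more exception, which concerns a hidden identifier $\tau^*$. A ciphertext with this identifier can disable a key by presenting several correct bits of an error-correcting encoding of that key's record. The exception costs the online learner one mistake. In return, it lets the attacker build well-formed examples, which we call \emph{probes}, that disable the keys in the sample gradually, one codeword bit at a time. A probe that presents random bits looks like a fresh example, so a good hypothesis decrypts it. A probe that disables every key cannot be decrypted. At some step, then, the hypothesis must notice whether one codeword bit is correct. This gives a predictor for the codeword, and list decoding recovers the record.

The main difficulty is to present correct codeword bits for records that the attacker does not know. Putting each record inside a functional encryption ciphertext would make the example polynomially longer than the record, and would give only $\eps=k^{c}$ for some small $c$. We use a low-degree encoding and encrypt only its restrictions to a few random lines. These restrictions are short. Moreover, two points of a random line are independent, so in any two probes the presented positions are uniformly random. A second-moment argument shows that security for two probes is enough, although the attacker makes many. The only cryptographic object that reads the entire record is the ABE policy, and there are ABE schemes whose keys stay short for large policies.

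\subsection{Tagging Schemes}

The line restrictions are stored in a \emph{tag} inside the example, and a probe reads them with a \emph{token}. We need two tokens to reveal nothing except the values they read. We also need tags and a single token to look like random strings when those values are random. Section~\ref{sec:tag} obtains both properties by wrapping bounded-collusion functional encryption in blind garbled circuits.

\subsection{Related Work}

\paragraph{Traitor Tracing.}
The link between traitor tracing and the hardness of privacy is due to Dwork et al.\ \cite{DNRRV09}, and we use several ideas from that literature. Disabling users in order comes from Boneh, Sahai, and Waters \cite{BSW06}. The second-moment argument comes from Kowalczyk et al.\ \cite{KMUZ16,KMUW18}. Goyal, Koppula, and Waters \cite{GKW18} introduced the idea of running a bounded-collusion scheme inside an ABE policy. Our tagging schemes are a variant of their mixed functional encryption; see also \cite{CVWWW18,Zha25}. Tracing schemes that recover a string embedded in a key were built by Nishimaki, Wichs, and Zhandry \cite{NWZ16} and by Goyal, Koppula, and Waters \cite{GKW19}. Our setting adds two requirements. The recovered string must fill nearly the whole example, and the class must remain learnable under every distribution, including distributions of probes. The line restrictions and the exceptional identifier are what we introduce to meet them.

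\paragraph{Memorization.}
Brown et al.\ \cite{BBFST21} gave natural tasks for which accurate learners must retain nearly all the information in many examples. Their bounds are unconditional, but the task is tailored to the sample size, and the bounds weaken as more data arrives. Our class is artificial and our bounds are conditional. In exchange, one task works for all polynomial sample sizes, the records are efficiently recoverable, and memorization is forced only on efficient learners.

\section{Preliminaries and Definitions}

The example length $k$ and the security parameter $\lambda$ will be polynomially related, and $k$ is always sufficiently large. A function is \emph{noticeable} if it is at least $1/\poly(k)$. We write $\approx$ for indistinguishability by polynomial-size circuits. Since these circuits are non-uniform, a statement that holds for every fixed choice of inputs also holds for random inputs with correlated side information.

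\subsection{PAC Learning and Private PAC Learning}

A \emph{learner} $L$ maps a sample $S\in(\bits^k\times\bits)^n$ to a Boolean circuit $h$. It is \emph{efficient} if it runs in time $\poly(k)$; in particular, $n\le\poly(k)$. Given a target $f$ and a distribution $\cD$, let $\error(h)=\Pr_{x\sim\cD}[h(x)\ne f(x)]$ and $\adv(h)=|1-2\,\error(h)|$.

\begin{definition}
$L$ is an \emph{$(\alpha,\beta)$-PAC learner} for $\cC$ if, for every $f\in\cC$ and every $\cD$, we have $\Pr[\error(L(S))\le\alpha]\ge1-\beta$ when $S$ consists of $n$ independent pairs $(x,f(x))$ with $x\sim\cD$. It is \emph{$(\eps,\delta)$-differentially private} if
\[\Pr[L(S)\in T]\le e^\eps\Pr[L(S')\in T]+\delta\]
for every set $T$ and all samples $S,S'$ that differ in one entry.
\end{definition}

The next definition is modeled on the example reidentification schemes of \cite{BZ16}. Here the attacker does not know the sample and has to output part of it.

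\begin{definition}
A \emph{$K$-bit reconstruction scheme} for $\cC$ consists of a set of $K$ coordinates, whose contents in $x$ are denoted $\rec(x)$, and two polynomial-time algorithms.
\begin{description}
\item[$\alg{Gen}(1^k)$] outputs a state $\st$ describing a function $f$ and an efficiently samplable distribution $\cD$. With overwhelming probability $f\in\cC$. For every $\st$, the string $\rec(x)$ is uniform when $x\sim\cD$.
\item[$\alg{Ext}^h(\st,n,\xi)$] has oracle access to $h$, runs in time $\poly(k,n,1/\xi)$, and outputs a set $X\subseteq\bits^K$.
\end{description}
Let $L$ be any efficient learner and let $\xi$ be noticeable. Draw $\st$, a sample $S=((x_i,f(x_i)))_{i\le n}$ from $\cD$, a hypothesis $h\gets L(S)$, and $X\gets\alg{Ext}^h(\st,n,\xi)$. We require:
\begin{description}
\item[Completeness.] $\Pr[X\ne\emptyset]\ge\E[\adv(h)]-\xi-\negl(k)$.
\item[Soundness.] $X\subseteq\{\rec(x_1),\dots,\rec(x_n)\}$ with overwhelming probability.
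\end{description}
\end{definition}

\begin{theorem}\label{thm:dp}
Suppose $\cC$ has a $K$-bit reconstruction scheme and $e^\eps2^{-K}$ is negligible. Then every efficient $(\eps,\delta)$-differentially private learner has $\E[\adv(h)]\le n\delta+\negl(k)$ in the experiment above.
\end{theorem}

\begin{proof}
Fix a noticeable $\xi$, and let $Q=\poly(k)$ bound $|X|$. Let $S_{-i}$ be $S$ with its $i$th entry drawn afresh. The record $\rec(x_i)$ is uniform and independent of $(\st,S_{-i})$. So if $h\gets L(S_{-i})$, it belongs to $X$ with probability at most $Q2^{-K}$.

Fix $\st$, $S$, $S_{-i}$ and the coins of $\alg{Ext}$, and apply differential privacy to the set of $h$ for which $\rec(x_i)\in X$. Averaging gives $\Pr[\rec(x_i)\in X]\le e^\eps Q2^{-K}+\delta$ for $h\gets L(S)$. Completeness, soundness and a union bound now give $\E[\adv(h)]\le n\delta+\xi+\negl(k)$. This holds for every noticeable $\xi$, which proves the theorem.
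\end{proof}

\subsection{Attribute-Based Encryption and Other Tools}\label{sec:tools}

By LWE \cite{Reg09} we mean the version used for lattice-based ABE, with polynomial hardness and subexponential modulus. That is, for some constant $c_0>0$, decisional LWE in dimension $\nu$, with modulus at most $2^{\nu^{c_0}}$ and Gaussian noise of width at least $2\sqrt\nu$, is hard for polynomial-size circuits.

\begin{lemma}[\cite{BGG14}]\label{lem:abe}
Assume LWE, and let $A,D$ be polynomials in $\lambda$. There is an ABE scheme for one-bit messages, attributes in $\bits^A$, and policies $g:\bits^A\to\bits$ of depth at most $D$ and arbitrary polynomial size. It generates a master key pair $(\mpk,\msk)$ and has efficient algorithms $\alg{KeyGen}$, $\alg{Enc}$, $\alg{Dec}$, $\alg{Check}$, the last two deterministic, with these properties.
\begin{description}
\item[Succinctness.] The lengths of $\mpk$, keys and ciphertexts, and the running time of $\alg{Enc}$, are at most $\poly(\lambda,A,D)$, regardless of the size of the policy. The policy is a separate input to $\alg{Dec}$ and $\alg{Check}$.
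\item[Correctness.] A key $\sk\gets\alg{KeyGen}(\msk,g)$ satisfies $\alg{Check}(\mpk,g,\sk)=1$ with overwhelming probability. Every $\sk$ passing this check decrypts $\alg{Enc}(\mpk,a,b)$ to $b$, for every attribute $a$ with $g(a)=1$ and all encryption coins.
\item[Selective security.] Let $a$ and polynomially many policies rejecting $a$ be chosen independently of $\mpk$. Given $\mpk$ and keys for these policies, $\alg{Enc}(\mpk,a,0)\approx\alg{Enc}(\mpk,a,1)$.
\end{description}
\end{lemma}

The algorithm $\alg{Check}$ is implicit in \cite{BGG14}. A key there can be taken to be a short integer vector $\mathbf v$ with $(\mathbf A\mid\mathbf B_g)\mathbf v=\mathbf d$ modulo the LWE modulus. Here $\mathbf A$ and $\mathbf d$ are public, and $\mathbf B_g$ is computed deterministically from $\mpk$ and $g$. The algorithm $\alg{Check}$ tests this equation and the norm bound. The correctness analysis uses no other property of the key, and it bounds the decryption noise in terms of the norm of the encryption noise. It therefore covers all encryption coins once the noise is truncated and the modulus is enlarged by a polynomial factor.

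LWE also yields the following standard tools.
\begin{itemize}
\item Public-key encryption \cite{Reg09}, and pseudorandom functions (PRFs) with $\lambda$-bit keys and any polynomial input and output lengths.
\item A non-interactive commitment $\Com$ that is perfectly binding and computationally hiding \cite{GHKW17}.
\item Non-interactive zero-knowledge (NIZK) proofs for NP with a common reference string $\crs$ \cite{PS19,FLS99}. With overwhelming probability $\crs$ is \emph{sound}, meaning that no false statement of the given length has an accepting proof. The string $\crs$, together with any polynomial number of proofs, can be simulated without witnesses up to computational indistinguishability.
\end{itemize}

Our last cryptographic tool is constructed in Section~\ref{sec:tag}.

\begin{definition}\label{def:tag}
Let $\Phi(m,q)$ be computable in time $\poly(\lambda)$, with fixed input and output lengths. A \emph{tagging scheme} for $\Phi$ generates a secret key $\tk$ and has stateless algorithms $\alg{Tag}$, $\alg{Token}$, $\alg{Read}$ that run in time $\poly(\lambda)$. Tags and tokens have fixed lengths, and $\alg{Read}$ is deterministic and defined on all strings of these lengths. For any polynomial $n$, let $t_i\gets\alg{Tag}(\tk,m_i)$ for $i\le n$, let $y\gets\alg{Token}(\tk,q)$, and let $y'\gets\alg{Token}(\tk,q')$. We require:
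\begin{description}
\item[Correctness.] $\alg{Read}(t_i,y)=\Phi(m_i,q)$ with overwhelming probability.
\item[Two-token security.] For an efficient simulator $\alg{Sim}$,
\[(t_1,\dots,t_n,y,y')\approx\alg{Sim}\big((\Phi(m_i,q),\Phi(m_i,q'))_{i\le n}\big).\]
\item[Blindness.] Suppose $(\mathsf{aux},m_1,\dots,m_n,q)$ is drawn independently of $\tk$, in such a way that $(\Phi(m_i,q))_{i\le n}$ is uniform and independent of $\mathsf{aux}$. Then $(\mathsf{aux},t_1,\dots,t_n,y)\approx(\mathsf{aux},U)$ for a uniform string $U$.
\end{description}
\end{definition}

\subsection{A List-Decodable Code}

Let $\F=\mathrm{GF}(2^\lambda)$, with trace $\Tr:\F\to\bits$, and let $d=\lceil\log_2k\rceil$. Pad a string $w$ of a fixed length at most $k$ with zeros, and view it as a function on $\bits^d$. Let $\hat w:\F^d\to\F$ be its multilinear extension. The encoding of $w$ is indexed by $Z=\F^d\times\F$ and is given by
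\[E_w(a,\mu)=\Tr\big(\mu\cdot\hat w(a)\big).\]
For $w\ne w'$, the Schwartz--Zippel lemma gives
\begin{equation}\label{eq:corr}
\E_{z\in Z}\big[(-1)^{E_w(z)\oplus E_{w'}(z)}\big]=\Pr_a[\hat w(a)=\hat w'(a)]\le d2^{-\lambda}.
\end{equation}
This is the concatenation of a Reed--Muller code and a Hadamard code, as in \cite{STV01}. We include a proof of the decoding property that we need.

\begin{lemma}\label{lem:decode}
For noticeable $\zeta$, there is a $\poly(k,1/\zeta)$-time algorithm that queries a randomized oracle $P:Z\to\bits$ and outputs a list of strings. Any fixed $w$ with $|\E_z[(-1)^{P(z)\oplus E_w(z)}]|\ge\zeta$ is in the list with probability at least $1-2^{-\lambda}$.
\end{lemma}

\begin{proof}
By trying both $P$ and its complement, we may assume that the correlation is at least $\zeta$. For at least a $\zeta/2$ fraction of points $a$, the oracle $P(a,\cdot)$ then has correlation at least $\zeta/2$ with the $\F_2$-linear map $\mu\mapsto\Tr(\mu\hat w(a))$. This map determines $\hat w(a)$, and the Goldreich--Levin algorithm \cite{GL89} finds it with probability $\poly(\zeta/\lambda)$. We thus have an efficient procedure $P'$ with $\Pr_a[P'(a)=\hat w(a)]\ge\zeta'$ for a known noticeable $\zeta'$.

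Fix distinct $s_1,\dots,s_{2^d}\in\F$ and a curve $\Gamma_0:\F\to\F^d$ of degree less than $2^d$ that maps them onto $\bits^d$. Choose a uniformly random affine map $\ell:\F\to\F^d$ and set
\[\Gamma(s)=\Gamma_0(s)+\ell(s)\prod_i(s-s_i).\]
Away from the $s_i$, the values of $\Gamma$ are uniform and pairwise independent. The polynomial $\hat w\circ\Gamma$ has degree at most $\Delta=d(2^d+1)$.

Run $P'(\Gamma(s))$ for $T=\lceil16\Delta/\zeta'^2\rceil$ further distinct values of $s$. By Chebyshev's inequality, with probability at least $1-4/(\zeta'T)\ge3/4$, at least $\zeta'T/2\ge2\sqrt{\Delta T}$ of the answers are correct. Sudan's algorithm \cite{Sud97} lists, in polynomial time, all polynomials of degree at most $\Delta$ with this much agreement. Evaluating them at the $s_i$ gives a list that contains $w$. We repeat the procedure $\lambda$ times.
\end{proof}

\section{The Concept Class $\CK$ and its Learnability}

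Let $r$ be the number of coins that $\Com$ uses for a $\lambda$-bit message. Let $B_\kappa:\bits^\lambda\to\bits$ and $F_{\kappa'}:\bits^K\to\bits^\lambda$ be PRFs. The values of $\lambda$ and $K$ are fixed at the end of the construction.

\paragraph{Tags.}
A \emph{tag message} for an identifier $\tau\in\bits^\lambda$ and a string $w\in\bits^{K+\lambda}$ is
\[m=\big(\tau,(\ell_j,\ell'_j,W_j)_{j\in[r]}\big).\]
Here $\ell_j:\F\to Z$ and $\ell'_j:\F\to\F$ are independent, uniformly random affine maps. The polynomial $W_j$ is defined by $W_j(s)=\mu\hat w(a)$ for $(a,\mu)=\ell_j(s)$. It has degree at most $d+1$, and $\Tr(W_j(s))=E_w(\ell_j(s))$.

A \emph{query} is a tuple $q=(p,\theta,v,\sigma,s)$ with $p\le\lambda$, $0\le\theta\le r2^p+1$, $v\in Z\times\bits$, $\sigma\in\bits^r$ and $s\in\F$. Let $\tau|_p$ be the integer represented by the first $p$ bits of $\tau$, and put
\[\pos(\tau,j)=r\cdot\tau|_p+j\in[r2^p].\]
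We use a tagging scheme for the function $\Phi$ that outputs the following $r$ pairs:
\[\Phi(m,q)_j=\begin{cases}
\big(\ell_j(s),\ \Tr(W_j(s))\oplus\sigma_j\big)&\text{if }\pos(\tau,j)<\theta,\\
v&\text{if }\pos(\tau,j)=\theta,\\
\big(\ell_j(s),\ \Tr(\ell'_j(s))\big)&\text{if }\pos(\tau,j)>\theta.
\end{cases}\]

\paragraph{Setup.}
Sample $(\mpk,\msk)$, $\tk$, $\crs$, uniform $\kappa,\kappa',\tau^*\in\bits^\lambda$, and uniform $\sigma\in\bits^r$. Let
\[\com^*=\Com(\tau^*;\sigma),\qquad\com\gets\Com(\kappa),\qquad\pp=(\mpk,\crs,\com^*,\com).\]

\paragraph{Policies.}
An ABE attribute is a pair $(\tau',y)$, where $\tau'$ is an identifier and $y$ has the length of a token. Given $\tau$, $w$ and a tag $t$, the policy $g_{\tau,w,t}(\tau',y)$ computes $(z_j,e_j)_{j\in[r]}=\alg{Read}(t,y)$ and sets $\sigma'_j=e_j\oplus E_w(z_j)$. It \emph{rejects} exactly when
\[\tau'=\tau\qquad\text{or}\qquad\Com(\tau';\sigma')=\com^*.\]

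\paragraph{Concepts.}
The NIZK statement for $(\tau,y,c)$ asserts that at least one of the following holds:
\begin{itemize}
\item[(a)] $\com$ opens to some $\tilde\kappa$, and $c$ is a possible output of $\alg{Enc}(\mpk,(\tau,y),B_{\tilde\kappa}(\tau))$;
\item[(b)] $\com^*$ opens to $\tau$.
\end{itemize}
We parse an example as $x=(\pp',\tau,w,t,\sk,y,c,\pi)$. It is \emph{valid for $\pp$} if $\pp'=\pp$, $\alg{Check}(\mpk,g_{\tau,w,t},\sk)=1$, and $\pi$ is an accepting proof for $(\tau,y,c)$. Anyone who knows $\pp$ can test validity. Define
\[f_{\pp,\kappa}(x)=\begin{cases}B_\kappa(\tau)&\text{if $x$ is valid for $\pp$,}\\0&\text{otherwise.}\end{cases}\]
The class $\CK$ consists of the functions $f_{\pp,\kappa}$ that arise from setups with a sound $\crs$.

\paragraph{Parameters.}
We will have $d\le\lambda$. Tag messages, queries, tags and tokens then have lengths bounded by fixed polynomials in $\lambda$. The value $\hat w(a)$ is a sum of at most $2^d$ products of $d$ field elements, so the \emph{depth} of every policy is also bounded by a fixed polynomial in $\lambda$. By succinctness, the same holds for the lengths of ABE keys and ciphertexts. The NIZK statement does not involve $w$.

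Consequently, one polynomial in $\lambda$ bounds both $k-K$ and the length of $(\pp,\kappa)$. Set $\lambda=\lfloor k^{\eta/c_1}\rfloor$ for a large enough constant $c_1$, and choose $K$ so that examples have exactly $k$ bits. Then
\begin{equation}\label{eq:params}
K\ge k-k^\eta/2\qquad\text{and}\qquad\log_2|\CK|\le k^\eta.
\end{equation}

\subsection{An Efficient PAC Learner for $\CK$}

\begin{theorem}\label{thm:learn}
$\CK$ has a polynomial-time online learner that makes at most two mistakes on any sequence of examples. Hence it has an $(\alpha,\beta)$-PAC learner that uses $O(\log(2/\beta)/\alpha)$ examples and runs in time $\poly(k,1/\alpha,\log(1/\beta))$.
\end{theorem}

\begin{proof}
The learner predicts $0$ until its first mistake. That example is positive and therefore valid. It supplies $\pp$, an identifier $\tau^\circ$ with $B_\kappa(\tau^\circ)=1$, and a key $\sk^\circ$ that passes the check for its policy $g^\circ$. The learner creates a table with the entry $\tau^\circ\mapsto1$. It handles each later example as follows.
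\begin{enumerate}
\item If the example is not valid for $\pp$, predict $0$.
\item Otherwise, if its identifier $\tau$ is in the table, predict the stored label.
\item Otherwise, predict the decryption of $c$ under $\sk^\circ$, or $0$ if decryption fails. After a mistake, enter $\tau$ and the correct label in the table.
\end{enumerate}
Steps 1 and 2 never err, because the label of a valid example depends only on its identifier.

Suppose Step 3 is reached with $\tau\ne\tau^*$. By binding, $\com^*$ has no opening to $\tau$. Since also $\tau\ne\tau^\circ$, the policy $g^\circ$ accepts $(\tau,y)$. Clause (b) is false, so soundness of $\crs$ and binding of $\com$ imply that $c$ encrypts $B_\kappa(\tau)$ under $(\tau,y)$. The prediction is then correct by Lemma~\ref{lem:abe}. Thus Step 3 can err only on $\tau^*$, and only once.

The PAC bound follows from Littlestone's conversion \cite{Lit89}, which efficiently turns a learner with mistake bound $M$ into a PAC learner with $O((M+\log(1/\beta))/\alpha)$ examples.
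\end{proof}

\subsection{Hardness of Privately Learning $\CK$}\label{sec:hard}

\begin{theorem}\label{thm:reconstruct}
Assuming LWE, $\CK$ has a $K$-bit reconstruction scheme.
\end{theorem}

Together with Theorem~\ref{thm:dp}, this gives our separation.

\begin{theorem}\label{thm:private}
Assume LWE and let $\eps\le(k-k^\eta)\ln2$. In the experiment of this reconstruction scheme, every efficient $(\eps,\delta)$-differentially private learner with $n$ examples has $\E[\adv(h)]\le n\delta+\negl(k)$. In particular, it is not a $(\frac12-\gamma,\beta)$-PAC learner for $\CK$ if $2\gamma(1-\beta)-n\delta$ is noticeable.
\end{theorem}

\begin{proof}
By \eqref{eq:params}, $e^\eps2^{-K}\le2^{-k^\eta/2}$, so Theorem~\ref{thm:dp} applies. A $(\frac12-\gamma,\beta)$-PAC learner has $\E[\adv(h)]\ge2\gamma(1-\beta)-\negl(k)$.
\end{proof}

The rest of this subsection proves Theorem~\ref{thm:reconstruct}. We describe the scheme, prove three lemmas about its probes, and then verify completeness and soundness.

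\paragraph{The distribution.}
The algorithm $\alg{Gen}$ runs the setup and keeps all its values and coins as $\st$. The target is $f=f_{\pp,\kappa}$. To sample from $\cD$, choose $\tau$, $y$ and $u\in\bits^K$ uniformly, and put $w=(u,F_{\kappa'}(u))$. Draw a tag message $m$ for $(\tau,w)$ and compute
\[t\gets\alg{Tag}(\tk,m),\qquad\sk\gets\alg{KeyGen}(\msk,g_{\tau,w,t}),\qquad c\gets\alg{Enc}(\mpk,(\tau,y),B_\kappa(\tau)).\]
Generate $\pi$ from the witness for clause (a), and output $x=(\pp,\tau,w,t,\sk,y,c,\pi)$. The record is $\rec(x)=u$. The example is valid with overwhelming probability, so we treat its label as $B_\kappa(\tau)$. Subscripts $i$ refer to the $i$th example of the sample.

\paragraph{Probes.}
Given $n$ and $\xi\le1$, let $\xi'=\xi/3$, $p=\lceil\log_2(n^2/\xi')\rceil$ and $N=r2^p$. Note that $N\le\poly(k)$. A \emph{$(\theta,v)$-probe} is a pair $(x,b)$ generated as follows. Choose a bit $b$, an element $s\in\F$, and strings $w,t$ uniformly. Compute
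\[\sk\gets\alg{KeyGen}(\msk,g_{\tau^*,w,t}),\quad y\gets\alg{Token}(\tk,(p,\theta,v,\sigma,s)),\quad c\gets\alg{Enc}(\mpk,(\tau^*,y),b).\]
Generate $\pi$ from the witness $\sigma$ for clause (b), and let $x=(\pp,\tau^*,w,t,\sk,y,c,\pi)$.

\paragraph{The extractor.}
For $\theta\in[N]$, define a randomized oracle $P_\theta(z)$ that chooses a uniform bit $e$, generates a $(\theta,(z,e))$-probe $(x,b)$, and returns $e\oplus h(x)\oplus b$. The extractor applies Lemma~\ref{lem:decode} to each $P_\theta$ with $\zeta=\xi'/(nr)$. It outputs all $u$ such that $(u,F_{\kappa'}(u))$ appears in one of the lists.

\paragraph{Notation for the analysis.}
Let $G$ be the event that the prefixes $\tau_1|_p,\dots,\tau_n|_p$ are distinct. Then $\Pr[\neg G]\le\xi'$. On $G$, exactly $nr$ values $\theta$ have the form $\pos(\tau_i,j)$, each for a unique pair $(i,j)$. We call these values \emph{occupied}.

A \emph{random $\theta$-probe} uses a uniform $v$. On $G$, a \emph{faithful $\theta$-probe} for $\theta=\pos(\tau_i,j)$ uses $v=(z,E_{w_i}(z)\oplus\sigma_j)$ with $z$ uniform. For unoccupied $\theta$, a faithful probe is the same as a random one.

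The first lemma says that the sequence of probes starts at the true distribution.

\begin{lemma}\label{lem:start}
Let $S$ be a sample of any polynomial size, let $(x,b)$ be a random $0$-probe, and let $x'\sim\cD$. Then $(S,x,b)\approx(S,x',f(x'))$.
\end{lemma}

\begin{proof}
We apply the same sequence of changes to both sides.

\emph{Hybrid 1.} Simulate $\crs$ and all proofs, using zero knowledge.

\emph{Hybrid 2.} The coins of $\com$ are now used nowhere else. Replace $\com$ by a commitment to $0^\lambda$.

\emph{Hybrid 3.} Replace $B_\kappa$ and $F_{\kappa'}$ by random functions. Their inputs are distinct with overwhelming probability, so we may take all labels and all strings $w$ to be independent and uniform.

\emph{Hybrid 4.} Replace the tags of all examples drawn from $\cD$, and the token of the probe, by uniform strings. When $\theta=0$, each output pair of $\Phi$ is $(\ell_j(s),\Tr(\ell'_j(s)))$. These pairs are jointly uniform and independent of the identifiers, the strings $w$, and $(\tau^*,\sigma)$, so blindness applies. The ABE keys, ciphertexts and simulated proofs can be computed afterwards. On the side with no probe, we apply blindness to a query with $\theta=0$ and discard its token.

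\emph{Hybrid 5.} The string $\sigma$ now occurs only in $\com^*$. Replace $\com^*$ by a commitment to $0^\lambda$.

At this point $\tau^*$ is used only as the identifier of the probe, and it is uniform. Given $\pp$, each side consists of $|S|+1$ independent labeled examples from the same distribution.
\end{proof}

The second lemma says that a codeword bit supplied by the token cannot be told from one supplied by the tag.

\begin{lemma}\label{lem:middle}
Fix $0\le\theta\le N$ and condition on $G$. Generate two probes $(x,b)$ and $(x',b')$ with independent coins, each either a faithful $\theta$-probe or a random $(\theta+1)$-probe. The four resulting distributions of $(S,x,b,x',b')$ are indistinguishable.
\end{lemma}

\begin{proof}
Fix $\sigma$ and all $\tau_i,w_i$. Let $q,q'$ be the two queries, and fix their field elements $s,s'$. These are distinct with overwhelming probability. Consider the table of all pairs $\Phi(m_i,q)_j$ and $\Phi(m_i,q')_j$.

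A random affine map takes independent uniform values at $s$ and $s'$. On $G$, the value $v$ of each query fills at most one entry. The entries of the table are therefore independent. For either kind of probe, entry $(i,j)$ has the following distribution:
\begin{itemize}
\item if $\pos(\tau_i,j)\le\theta$, it is $(z,E_{w_i}(z)\oplus\sigma_j)$ for uniform $z$;
\item if $\pos(\tau_i,j)>\theta$, it is uniform in $Z\times\bits$.
\end{itemize}
So the table has the same distribution in all four cases. By two-token security, we may replace the $n$ tags of the sample and the two tokens by the output of $\alg{Sim}$ on the table. Everything else can be computed from that output without knowing the affine maps or the queries.
\end{proof}

The third lemma says that the last probe hides its bit.

\begin{lemma}\label{lem:end}
Let $(x,b)$ and $(x',b')$ be random $(N+1)$-probes with independent coins, and let $b''$ be a fresh uniform bit. Then $(S,x,b,x',b')\approx(S,x,b,x',b'')$.
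\end{lemma}

\begin{proof}
Let $(\tau^*,y')$ be the attribute of $x'$. The policies of both probes reject it, because their identifier is $\tau^*$. Every position is less than $N+1$, so with overwhelming probability the $j$th pair of $\alg{Read}(t_i,y')$ has the form $(z,E_{w_i}(z)\oplus\sigma_j)$ for all $i,j$. Each policy in the sample then computes $\sigma'=\sigma$ and rejects too.

This attribute and all $n+2$ policies can be generated before $\mpk$. The proof in $x'$ does not use the encryption coins or $b'$. Selective security therefore lets us replace the ciphertext of $x'$ by an encryption of $0$ on both sides. The two sides are then identical.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reconstruct}]
Fix an efficient learner $L$. For given $\st$, $S$ and $h$, let
\[\score(\theta,v)=\E\big[(-1)^{h(x)\oplus b}\big],\]
where $(x,b)$ is a $(\theta,v)$-probe. Let $R_\theta$ be the mean score of a random $\theta$-probe, and let $V_\theta$ be that of a faithful one. These are random variables in $[-1,1]$ determined by $(\st,S,h)$.

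\emph{The first score is large.} Let $C=1-2\,\error(h)$, and let $\tilde C$ be its empirical estimate on $\lceil4/\xi'^2\rceil$ additional labeled examples. Let $\chi\in\{\pm1\}$ be the sign of $\tilde C$. Then $\chi C\ge|C|-2|\tilde C-C|$ and $\E|\tilde C-C|\le\xi'/2$. Apply Lemma~\ref{lem:start} to the enlarged sample, with the test that runs $L$, computes $\chi$, and outputs $\chi(-1)^{h(x)\oplus b}$. We obtain
\begin{equation}\label{eq:start}
\E|R_0|\ge\E[\chi R_0]\ge\E[\chi C]-\negl(k)\ge\E[\adv(h)]-\xi'-\negl(k).
\end{equation}

\emph{Second moments.} Consider the efficient test that, on $(S,x,b,x',b')$, runs $h\gets L(S)$ and outputs $(-1)^{h(x)\oplus b\oplus h(x')\oplus b'}$. Given $(\st,S,h)$, the two probes are independent. In the four cases of Lemma~\ref{lem:middle}, the test therefore has means
\[\E[V_\theta^2\mid G],\qquad\E[V_\theta R_{\theta+1}\mid G],\qquad\E[R_{\theta+1}V_\theta\mid G],\qquad\E[R_{\theta+1}^2\mid G].\]
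These agree up to a negligible amount. In the two cases of Lemma~\ref{lem:end}, the means are $\E[R_{N+1}^2]$ and $0$. Hence
\begin{equation}\label{eq:second}
\E[(V_\theta-R_{\theta+1})^2\mid G]\le\negl(k)\qquad\text{and}\qquad\E[R_{N+1}^2]\le\negl(k).
\end{equation}
The first bound is uniform in $\theta$, since the worst $\theta$ can be given as advice.

\emph{Completeness.} On $G$ we have the identity
\[R_0=R_{N+1}+\sum_{\theta=0}^N(V_\theta-R_{\theta+1})+\sum_{\theta\text{ occupied}}(R_\theta-V_\theta).\]
By \eqref{eq:second} and Cauchy--Schwarz, the first two terms have negligible expected absolute value. Let $H$ be the event that $G$ holds and $|R_\theta-V_\theta|\ge\zeta$ for some occupied $\theta$. On $G\setminus H$, the last sum has absolute value at most $nr\zeta=\xi'$. It follows that
\[\E|R_0|\le\Pr[\neg G]+\Pr[H]+\xi'+\negl(k).\]
With \eqref{eq:start}, this gives $\Pr[H]\ge\E[\adv(h)]-\xi-\negl(k)$.

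Suppose $H$ holds with $\theta=\pos(\tau_i,j)$. Let $\bar V_\theta$ be the mean score when the bit in a faithful $v$ is flipped, so that $R_\theta=(V_\theta+\bar V_\theta)/2$. Then
\begin{equation}\label{eq:predict}
\E_z\big[(-1)^{P_\theta(z)\oplus E_{w_i}(z)}\big]=(-1)^{\sigma_j}\,\frac{V_\theta-\bar V_\theta}{2}=(-1)^{\sigma_j}(V_\theta-R_\theta).
\end{equation}
By Lemma~\ref{lem:decode}, the list for $P_\theta$ contains $w_i=(u_i,F_{\kappa'}(u_i))$ with probability at least $1-2^{-\lambda}$. In that case $u_i\in X$.

\emph{Soundness.} The key $\kappa'$ is used only to form the strings $w_i$ and to filter the final lists. The experiment is efficient, so replacing $F_{\kappa'}$ by a random function changes the probability of a soundness failure negligibly. After this change, each candidate whose first part is not a record of the sample passes the filter with probability $2^{-\lambda}$. There are polynomially many candidates, and a union bound completes the proof.
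\end{proof}

\subsection{Optimality of the Privacy Parameters}\label{sec:opt}

We first make precise the two folklore methods from the introduction.

\begin{proposition}\label{prop:upper}
Suppose a class over $\bits^k$ has an efficient $(\alpha,\beta)$-PAC learner with $n_0$ examples. Then it has an efficient $(\alpha,2\beta)$-PAC learner that is $(\eps,0)$-private for $\eps=(k+1)\ln2+\ln(n_0/\beta)$. For every polynomial $n\ge n_0$, it also has an efficient $(\alpha,\beta)$-PAC learner with $n$ examples that is $(0,n_0/n)$-private.
\end{proposition}

\begin{proof}
For the first claim, replace each labeled example by a uniform $(k+1)$-bit string with probability $\beta/n_0$, and then run the learner. Whatever an entry was, it becomes any given string with probability between $2^{-(k+1)}\beta/n_0$ and $1$. With probability at least $1-\beta$, nothing is replaced. For the second claim, run the learner on a random subset of $n_0$ entries. A given entry is used with probability $n_0/n$.
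\end{proof}

Thus the constant $\ln2$ in Theorem~\ref{thm:private} cannot be increased. The bound $n\delta$ is also exact. Consider the learner that, with probability $n\delta\le1$, picks a random training example and outputs the decryption circuit for its key, and otherwise outputs a constant. It is $(0,\delta)$-private, and its expected advantage in our experiment is at least $n\delta-\negl(k)$.

The dependence on $n_0$ in Proposition~\ref{prop:upper} is necessary too. Let $\CK^M$ consist of the disjunctions of $M$ concepts of $\CK$ with distinct public parameters.

\begin{proposition}
Assume LWE and let $M\le\poly(k)$. The class $\CK^M$ has an efficient online learner that makes at most $2M$ mistakes. Every efficient $(\eps,\delta)$-private $(\frac12-\gamma,\beta)$-PAC learner for it with $n$ examples and $\eps\le(k-k^\eta)\ln2$ has $\delta\ge2\gamma(1-\beta)M/n-\negl(k)$.
\end{proposition}

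\begin{proof}
For the mistake bound, run a separate copy of the learner of Theorem~\ref{thm:learn} for each value of the first field of the example.

For the lower bound, run $\alg{Gen}$ independently $M$ times, and use the uniform mixture of the distributions $\cD_1,\dots,\cD_M$. The public parameters are distinct with overwhelming probability. Write $\adv_a$ for the advantage on $\cD_a$, so that $\sum_a\adv_a(h)\ge M\cdot\adv(h)$.

A learner $L$ for the mixture gives a learner $L_a$ for $\cD_a$. It generates the other $M-1$ setups itself, assigns each of the $n$ entries to a random component, and uses its own $i$th example if entry $i$ is assigned to $a$. By Theorem~\ref{thm:reconstruct}, the $a$th extractor outputs a record from the input of $L_a$ with probability at least $\E[\adv_a(h)]-\xi-\negl(k)$. Records that $L_a$ did not use are independent of the extractor's view, so they are output with negligible probability.

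Together, the $M$ extractors therefore recover the records of at least $M(\E[\adv(h)]-\xi)-\negl(k)$ entries of $L$'s sample, in expectation. As in the proof of Theorem~\ref{thm:dp}, privacy bounds this expectation by $n\delta+\negl(k)$. The claim follows because $\xi$ is an arbitrary noticeable function.
\end{proof}

\section{Tagging Schemes from Garbled Circuits}\label{sec:tag}

We now construct the scheme of Definition~\ref{def:tag}. Besides PRFs and symmetric encryption, we use two known tools.

\paragraph{Two-key functional encryption.}
Public-key encryption implies functional encryption for circuits of any fixed polynomial size, with stateless key generation, that is secure for two keys \cite{GVW12,AV19}. A key for a circuit $C$ decrypts an encryption of $m$ to $C(m)$. We use the following consequence of security. Fix circuits $C,C'$ and polynomially many pairs $m_i,\tilde m_i$ with $C(m_i)=C(\tilde m_i)$ and $C'(m_i)=C'(\tilde m_i)$. Given keys for $C$ and $C'$, encryptions of the $m_i$ are indistinguishable from encryptions of the $\tilde m_i$.

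\paragraph{Blind garbled circuits.}
Garbling a circuit $C$ with $J$ input bits produces $\tilde C$ and labels $(\mathsf{lab}_{j,b})_{j\in[J],b\in\bits}$. The tuple $(\tilde C,(\mathsf{lab}_{j,a_j})_j)$ allows one to compute $C(a)$. It is indistinguishable from $\alg{GSim}(C(a))$, where the simulator also receives the size parameters. The scheme is \emph{blind} if the output of $\alg{GSim}$ on a uniform input is indistinguishable from a uniform string. Brakerski et al.\ \cite{BLSV18} construct blind garbling from one-way functions.

\subsection{The Construction}

The inner layer uses a trapdoor mode to hide queries, in the manner of \cite{BS15}. The outer layer is the one-key functional encryption scheme of Sahai and Seyalioglu \cite{SS10}, instantiated with blind garbling.

For a symmetric ciphertext $e$, define a circuit $C_e$ on two types of input, padded to the same length:
\[C_e(0,m,\kappa_0)=\Phi\big(m,\alg{Dec}_{\kappa_0}(e)\big),\qquad
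C_e(1,\bar e,o,o')=\begin{cases}o&\text{if }e=\bar e,\\o'&\text{otherwise.}\end{cases}\]
Let $F'$ be a PRF whose outputs have the length of a label.

\begin{itemize}
\item The key $\tk$ consists of a functional encryption key pair, a symmetric key $\kappa_0$, a uniform mask $\omega\in\bits^J$, and PRF keys $(\kappa_{j,b})_{j\in[J],b\in\bits}$. Here $J$ is the length of a functional key.
\item $\alg{Token}(\tk,q)$ encrypts $q$ under $\kappa_0$ to obtain $e$, and generates a functional key $\mathsf{fk}$ for $C_e$. It sets $a=\mathsf{fk}\oplus\omega$ and outputs $(a,(\kappa_{j,a_j})_j)$.
\item $\alg{Tag}(\tk,m)$ computes a functional encryption $\mathsf{ct}$ of $(0,m,\kappa_0)$. It garbles the circuit that, on input $a$, decrypts $\mathsf{ct}$ with the key $a\oplus\omega$. It chooses a uniform $\nu\in\bits^\lambda$ and outputs
\[\big(\nu,\ \tilde C,\ (\mathsf{lab}_{j,b}\oplus F'_{\kappa_{j,b}}(\nu))_{j,b}\big).\]
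\item $\alg{Read}$ uses the token to unmask the labels $\mathsf{lab}_{j,a_j}$ and evaluates $\tilde C$. If evaluation fails, it returns the all-zeroes string.
\end{itemize}

\begin{theorem}
If public-key encryption exists, this construction is a tagging scheme for $\Phi$.
\end{theorem}

\begin{proof}
Correctness follows from that of the components.

\emph{Two-token security.} The tags and tokens can be generated from the inner ciphertexts and the two inner keys by sampling the outer layer independently. It therefore suffices to simulate the inner objects. Let $e,e'$ be the symmetric encryptions of $q,q'$. They are distinct with overwhelming probability. Replace the $i$th inner plaintext by
\[(1,e,\Phi(m_i,q),\Phi(m_i,q')).\]
Neither $C_e$ nor $C_{e'}$ changes its output, so this change is undetectable. Now $\kappa_0$ is used only to produce $e$ and $e'$, and we may replace both by encryptions of zero. The resulting distribution can be sampled from the outputs of $\Phi$ alone.

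\emph{Blindness.} There is a single token $(a,(\kappa_{j,a_j})_j)$. Replace the PRFs with keys $\kappa_{j,1-a_j}$ by random functions. The strings $\nu$ are distinct with overwhelming probability, so the masked labels indexed by $(j,1-a_j)$ become independent and uniform.

Next, for each $i$, replace the $i$th garbled circuit and its remaining labels by $\alg{GSim}(\Phi(m_i,q))$. The mask $\omega$ now appears only in $a$, so the token is uniform and independent of $\mathsf{aux}$ and the outputs of $\Phi$. By hypothesis, those outputs are uniform and independent of $\mathsf{aux}$. Blindness of the garbling lets us replace each output of $\alg{GSim}$ by a uniform string. Masking part of such a string leaves it uniform, so the tags and the token are now jointly uniform and independent of $\mathsf{aux}$.
\end{proof}

\section{A Separation for Quantum Learning}\label{sec:quantum}

An \emph{efficient quantum learner} is a polynomial-size quantum circuit that maps a classical sample to a quantum state. A second polynomial-size circuit uses the state to predict the label of an example. The learner is $(\eps,\delta)$-private if the outcome of every measurement of the state is $(\eps,\delta)$-private \cite{ZY17}.

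One prediction may destroy the state, so the extractor of Section~\ref{sec:hard} cannot be run. We replace list decoding by the pretty good measurement, following K\"onig and Terhal \cite{KT08}. In this section we assume that the primitives of Sections~\ref{sec:tools} and~\ref{sec:tag} are secure against polynomial-size quantum circuits, as their lattice-based instantiations are when LWE is hard for such circuits.

\begin{theorem}
Under this assumption, let $\eps\le(k-k^\eta)\ln2$. In the experiment of Section~\ref{sec:hard}, an efficient $(\eps,\delta)$-private quantum learner predicts the label of a fresh example with probability at most $\frac12+\frac12nr\sqrt\delta+\negl(k)$.
\end{theorem}

\begin{proof}
The reductions behind Lemmas~\ref{lem:start}--\ref{lem:end} run the distinguisher once on a classical input, so these lemmas hold for quantum distinguishers. Fix a noticeable $\xi$. Define $R_\theta$ and $V_\theta$ as before, but as functions of $(\st,S)$, averaging over the prediction made from the learner's state. Use the three lemmas with a single probe, together with the telescoping identity for $R_0$. They show that the correlation of the prediction with the true label is at most
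\[\xi'+\negl(k)+\sum_{i,j}\Big|\E\big[\mathbf 1_G\cdot(R_{\pos(\tau_i,j)}-V_{\pos(\tau_i,j)})\big]\Big|.\]
It suffices to bound each of the $nr$ summands by $\sqrt\delta+\negl(k)$.

Fix $i$ and $j$. Condition on $\st$, on identifiers satisfying $G$, and on all examples other than the $i$th. Let $\rho_u$ be the learner's state when $u_i=u$, averaged over the remaining coins of example $i$. Let $\rho=\E_u[\rho_u]$, and let $\chi_u(z)=(-1)^{E_w(z)}$ for $w=(u,F_{\kappa'}(u))$. For $\theta=\pos(\tau_i,j)$, the oracle $P_\theta(z)$ is a binary measurement of the state, and this measurement does not depend on $u$. By \eqref{eq:predict}, the conditional mean of $R_\theta-V_\theta$ has absolute value at most $\E_z\|\Delta_z\|_1$, where $\Delta_z=\E_u[\chi_u(z)\rho_u]$.

Taking inverses on the support of $\rho$, put
\[A_u=2^{-K}\rho^{-1/4}\rho_u\rho^{-1/4},\qquad\Pi_u=2^{-K}\rho^{-1/2}\rho_u\rho^{-1/2}.\]
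H\"older's inequality gives $\|\Delta_z\|_1\le\|\sum_u\chi_u(z)A_u\|_2$. The numbers $\tr(A_uA_{u'})$ are nonnegative and sum to $1$. So by \eqref{eq:corr},
\[\E_z\|\Delta_z\|_1^2\le\sum_u\tr(A_u^2)+d2^{-\lambda}=\E_u[\tr(\Pi_u\rho_u)]+d2^{-\lambda}.\]
The operators $\Pi_u$ are positive semidefinite and sum to at most the identity. The states $\rho_u$ and $\rho$ are averages over samples that differ only in entry $i$. Privacy therefore gives $\tr(\Pi_u\rho_u)\le e^\eps\tr(\Pi_u\rho)+\delta$. Averaging over $u$, we conclude that
\[\E_z\|\Delta_z\|_1\le\sqrt{e^\eps2^{-K}+\delta+d2^{-\lambda}}\le\sqrt\delta+\negl(k).\]
Since $\xi$ was an arbitrary noticeable function, the theorem follows.
\end{proof}

\end{document}
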